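# A SHARP CONVERSE OF TRICOMI'S THEOREM AND THE NEWTON METHOD IN THE COMPLEX PLANE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\xi$ be a simple zero of a nonlinear entire function $f$, and let $R$ be the radius of the largest disc about $\xi$ from every point of which the Newton method converges to $\xi$. We prove that $z-f(z)/f'(z)$ is quasi-nonexpansive in the concentric open disc of radius $0.5979\ldots R$. This algebraic constant is best possible, even for polynomials. For a nonconstant rational function iterated on the Riemann sphere and converging at least quadratically, the best constant is $0.5684\ldots$. The best constants are also characterised for every order of convergence and for any number of Newton steps.

*Mathematics Subject Classification.* Primary 65H05; Secondary 30C75, 37F10.

*Key words and phrases.* Quasi-nonexpansive mapping, Newton method, radius of convergence, Green function, symmetrization.

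**Introduction.** By a theorem of F. Tricomi [15], the iterates of a continuous mapping $T$ converge to a fixed point $\xi$ in any interval about $\xi$ in which $T$ is quasi-nonexpansive, meaning that $|Tx-\xi|<|x-\xi|$ for $x\ne\xi$. Şt. Măruşter [6] applied the $n$-dimensional form of this theorem to the Newton and the gradient methods. For the equation $x^3-x=0$ he compared the resulting radius with the true radius of convergence. He later gave a numerical procedure for estimating the radius of convergence and found that it sometimes returns the true value [7]. Other lower estimates are due to J. F. Traub and H. Woźniakowski [14], S. Smale [13] and E. Cătinaş [3]. Several of these are optimal over a class of functions, but this does not tell how much is lost for a given equation.

We ask how large a part of the true ball of convergence must be recognised by Tricomi's condition. For functions of a real variable, and for systems of two complex equations, no fixed part is guaranteed. For one complex equation we give the exact answer. At a simple zero of a nonlinear entire function, the Newton mapping is quasi-nonexpansive up to $0.5979\ldots$ times the radius of convergence, and no larger number will do (Theorem 2). This follows from a sharp converse of Tricomi's theorem for rational and meromorphic iterations of order at least two (Theorem 1).

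We know of no earlier statement of this kind. Conformal mapping of the basin is, however, a familiar tool for the Newton method [5]. Together with Koebe's growth theorem it gives the constant $(3-\sqrt5)/2=0.38\ldots$, known from the theory of subordination [12]. The exact constant requires the symmetrization method of A. Baernstein [1], and the extremal domain is not Koebe's.

**Two families of slit domains.** Let $D(\xi,r)$ denote an open disc and put $\Delta=D(0,1)$. If a domain $U\supset\Delta$ of the sphere $\hat{\mathbf C}$ has a Green function with pole at $0$, we denote it by $g_U$ and extend it by zero outside $U$. The inner radius $\varrho\ge1$ of $U$ is defined by $g_U(z)=\log(\varrho/|z|)+o(1)$ as $z\to0$.

Let $E=\{e^{is}:\theta_0\le|s|\le\pi\}$. The family $\mathcal A$ consists of the domains $\hat{\mathbf C}\setminus E$ with $0<\theta_0<\pi$. The family $\mathcal B$ consists of the domains $\mathbf C\setminus(E\cup(-\infty,-1])$ with $0<\theta_0\le\pi$. We shall need the conformal mappings $z=\varphi(w)$ of $\Delta$ onto these domains, with $\varphi(0)=0$ and $\varphi'(0)>0$.

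For $\mathcal A$ they are

$$(1)\qquad \varphi(w)=w\,\frac{\varrho-w}{1-\varrho w},\qquad 1<\varrho<\infty .$$

Indeed, this function of degree two takes the same value at $w$ and at $(\varrho-w)/(1-\varrho w)$, an involution which exchanges the two sides of the unit circle. It maps the circle onto the arc of half-angle $2\arcsin(1/\varrho)$ centred at $-1$.

For $\mathcal B$, let $0<m\le1$ and $b=(1-m)/(1+m)$, and compose the mappings

$$v=\frac{4mw}{(1-w)^2},\qquad \zeta=\frac{1+v}{1-v},\qquad \sigma=\Big(\frac{\zeta^2-b^2}{1-b^2}\Big)^{1/2},\qquad z=\frac{\sigma-1}{\sigma+1},$$

where $\sigma=1$ at $\zeta=1$. Here $\zeta$ ranges over the complement of $[-1,b]$, and $\sigma$ over the complement of the union of $[-1,0]$ and a symmetric segment of the imaginary axis. The result is a mapping onto a domain of $\mathcal B$, and

$$(2)\qquad \frac{(1-z)^2}{z}=\frac{4m}{(1+m)^2}\cdot\frac{(1-v)^2}{v},\qquad \varrho=(1+m)^2 .$$

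Thus $\mathcal A$ contains a domain of each inner radius $\varrho>1$, and $\mathcal B$ contains one of each inner radius $1<\varrho\le4$. In both families $\varphi^{-1}$ is real and increasing on $(-1,1)$.

LEMMA 1. *Let $U\supset\Delta$ have a Green function and inner radius $\varrho>1$. Choose a domain $\Omega$ of the same inner radius in either of the following ways:*

(a) *$\Omega\in\mathcal A$;*

(b) *$\Omega\in\mathcal B$, provided that $U$ is a simply connected subdomain of $\mathbf C$ omitting a point of the unit circle.*

*Then*

$$g_\Omega(-t)\le g_U(z)\le g_\Omega(t),\qquad |z|=t,\quad 0<t<1 .$$

PROOF. In case (b) we have $\varrho\le4$ by Koebe's one-quarter theorem, so $\Omega$ exists. Also $g=g_U$ is continuous on $\hat{\mathbf C}\setminus\{0\}$ and vanishes at $\infty$.

In case (a) we may likewise assume that $g$ is continuous on $\hat{\mathbf C}\setminus\{0\}$. To see this, exhaust $U$ by smoothly bounded domains $U_j\supset D(0,r_j)$ with $r_j\uparrow1$, apply the result to $r_j^{-1}U_j$, and pass to the limit. By (1), $g_\Omega$ depends continuously on $\varrho$.

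In both cases $g$ is subharmonic in $\mathbf C\setminus\{0\}$. For $r>0$ and $0\le\theta\le\pi$ put

$$g^*(re^{i\theta})=\sup_{|X|=2\theta}\int_X g(re^{is})\,ds,\qquad V(re^{i\theta})=\int_{-\theta}^{\theta}g_\Omega(re^{is})\,ds,$$

where $X$ runs over the measurable subsets of $[-\pi,\pi]$ of measure $2\theta$. Both functions are continuous. The one-sided derivatives of $g^*$ with respect to $\theta$ at $0$ and at $\pi$ are $2\max_{|z|=r}g$ and $2\min_{|z|=r}g$. Those of $V$ are $2g_\Omega(r)$ and $2g_\Omega(-r)$.

Baernstein's theorem [1, Theorem A] states that if $g$ is subharmonic in an annulus about $0$, then $g^*$ is subharmonic in the upper half of that annulus. Hence $g^*$ is subharmonic in the upper half-plane $\Pi$. If $re^{i\theta}\in\Pi\setminus E$, the arc of integration defining $V$ lies in $\Omega$, and differentiation under the integral shows that $V$ is harmonic there. Therefore $Q=g^*-V$ is subharmonic in the domain $\Pi\setminus E$. It is bounded, and it tends to $0$ at the origin because the inner radii agree.

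We claim that $Q\le0$. On the positive axis $Q=0$. By the mean value property,

$$(3)\qquad \int_{-\pi}^{\pi}g(re^{is})\,ds=\int_{-\pi}^{\pi}g_\Omega(re^{is})\,ds=2\pi\log(\varrho/r),\qquad 0<r\le1 .$$

So $Q=0$ on $[-1,0)$. On the upper half of $E$ we have $V=2\pi\log\varrho$, since $g_\Omega$ vanishes on $E$, while $g^*\le2\pi\log\varrho$, since $g\ge0$. Thus $Q\le0$ there. It remains to consider the points $-r$ with $r>1$.

In case (a) the first integral in (3) is a bounded convex function of $\log r$ for $r\ge1$, and so it is nonincreasing. The second is constant for $r\ge1$, because $g_\Omega$ is harmonic in $1<|z|\le\infty$. Hence $Q(-r)\le0$. The maximum principle for bounded subharmonic functions, which allows the exceptional boundary point $\infty$, proves the claim.

In case (b), $Q\to0$ at $\infty$. Suppose that $Q-\varepsilon\theta$ has a positive supremum for some $\varepsilon>0$. By the maximum principle and the boundary values already found, it is attained at a point $-r$ with $r>1$. The set $\hat{\mathbf C}\setminus U$ is connected and contains both $\infty$ and a point of the unit circle. It therefore meets the circle $|z|=r$, so that $\min_{|z|=r}g=0=g_\Omega(-r)$. The derivative of $Q-\varepsilon\theta$ with respect to $\theta$ at $-r$ is then $-\varepsilon$. This is impossible at a maximum with $\theta=\pi$. Letting $\varepsilon\to0$ proves the claim.

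Finally, for $0<t<1$ the function $Q(te^{i\theta})$ is nonpositive and vanishes at $\theta=0$ and $\theta=\pi$. Its derivative is therefore nonpositive at $0$ and nonnegative at $\pi$. These are the two asserted inequalities. ∎

REMARK. The proof adapts that of [1], and no novelty is claimed for the technique. Univalent functions covering a fixed disc were studied by E. Netanyahu [9]; see also [10].

For an integer $p\ge2$, let $\alpha_p$ be the infimum of those $t\in(0,1)$ for which

$$(4)\qquad g_\Omega(t)\ge p\,g_\Omega(-t)$$

holds for some $\Omega\in\mathcal A$. Define $\beta_p$ in the same way with $\mathcal B$ in place of $\mathcal A$.

LEMMA 2. (i) *We have $\alpha_p=e^{-2a}$, where $a$ is the unique positive solution of*

$$(5)\qquad \tanh a=\max_{s>0}\frac{\sinh s}{\cosh(ps+(p-1)a)} .$$

*Moreover, $(p-1)/(p+1)<\alpha_p\le\beta_p<1$.*

(ii) *The number $\alpha_2=0.56847\ldots$ satisfies $\alpha_2+\alpha_2^{-1}=(34+8\sqrt{13})/27$.*

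(iii) *The number $\beta_2=0.59794\ldots$ satisfies*

$$\beta_2+\beta_2^{-1}+2=\frac{72}{(2+Y)(3-Y)^2},$$

*where $Y=0.28157\ldots$ is the larger positive root of $5Y^4+16Y^3+18Y^2-10Y+1=0$.*

PROOF. Write $t=e^{-2a}$, $g_\Omega(-t)=2\mu$ and $g_\Omega(t)=2\nu$. Then $\varphi(-e^{-2\mu})=-t$ and $\varphi(e^{-2\nu})=t$. Since $\Omega\supset\Delta$, we have $\mu,\nu\ge a$.

(i) Formula (1) can be written as $\varrho(1+z)=w+z/w$. It gives

$$\sinh(2\mu-a)=\varrho\sinh a,\qquad \cosh(2\nu-a)=\varrho\cosh a .$$

Put $s=2\mu-a$. As $\varrho$ runs over $(1,\infty)$, $s$ runs over $(a,\infty)$. Eliminating $\varrho$, we find that (4) is equivalent to

$$\tanh a\le\frac{\sinh s}{\cosh(ps+(p-1)a)} .$$

This inequality is false for $0<s\le a$, so we may let $s$ run over $(0,\infty)$. The left side of (5) increases with $a$ and the right side decreases, which proves the formula for $\alpha_p$.

Since $\sinh s\le p^{-1}\sinh ps$, equation (5) gives $(1-\alpha_p)/(1+\alpha_p)=\tanh a<1/p$. Lemma 1(a), applied to $U\in\mathcal B$, gives $\alpha_p\le\beta_p$. For a fixed $\Omega\in\mathcal B$ we have $g_\Omega(-t)\to0$ and $g_\Omega(t)\to g_\Omega(1)>0$ as $t\to1$. Hence $\beta_p<1$.

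(ii) Let $p=2$ and $x=e^{-s-a}$. The quotient in (5) equals $x(t-x^2)/(t+x^4)$, and

$$(1-t)(t+x^4)-(1+t)x(t-x^2)=(1+x)\big[(1-t)x^3+2tx^2-2tx+t(1-t)\big].$$

At $t=\alpha_2$ the cubic in brackets is nonnegative on $(0,\sqrt t)$ and has a zero there. Its discriminant

$$t^2\big[16t^2-40t(1-t)^2-27(1-t)^4\big]$$

must therefore vanish. This gives $(1-t)^2/t=(8\sqrt{13}-20)/27$.

(iii) The points $z=-t$ and $z=t$ correspond to $v=-m/\cosh^2\mu$ and $v=m/\sinh^2\nu\in(0,1)$. Hence (2) gives

$$(6)\qquad (1+m)\cosh a=\cosh\mu+\frac m{\cosh\mu},\qquad (1+m)\sinh a=\sinh\nu-\frac m{\sinh\nu}.$$

The right sides increase with $\mu$ and $\nu$. Put $S=\sinh\mu$, $C=\cosh\mu=\sqrt{1+S^2}$ and $\eta=m/(1+m)$. The first equation reads

$$(7)\qquad \eta=C(C-\cosh a)/S^2 .$$

By the second, $\nu\ge2\mu$ is equivalent to $\sinh a\ge2SC-\eta(1+2S^2)^2/(2SC)$. In view of (7), this is the inequality

$$H(S,a):=(1+2S^2)^2\cosh a-2S^3\sinh a-(1+4S^2)C\le0 .$$

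We first maximise $a$ subject only to $S>0$, $a>0$ and $H\le0$. This set is bounded, because

$$H\ge\big[(1+2S^2)^2-2S^3\big]\cosh a-(1+4S^2)C .$$

It contains $(S,a)=(3/8,1/4)$, and $H(0,a)>0$ for $a>0$. So the maximum is attained at a point with $S>0$. At that point $H=\partial H/\partial S=0$, since otherwise $a$ could be increased. With $Y=2S^2$ these equations are

$$(1+Y)^2\cosh a-YS\sinh a=(1+2Y)C,\qquad 8(1+Y)\cosh a-6S\sinh a=(9+6Y)/C .$$

Solving them, we obtain

$$(8)\qquad \cosh a=\frac3{(3-Y)C},\qquad \sinh a=\frac{2Y^2+5Y-1}{2S(3-Y)C}.$$

The identity $\cosh^2a-\sinh^2a=1$ now becomes the quartic equation in the statement. The quartic is convex for $Y>0$, positive at $0$ and $1$, and negative at $1/6$. It thus has two positive roots. The smaller is less than $1/6$ and would make $\sinh a$ negative in (8). Hence $Y$ is the larger root.

Equations (7) and (8) give $\eta=(1-Y)/(3-Y)$, that is, $m=(1-Y)/2\in(0,1)$. The maximum is therefore realised by a domain of $\mathcal B$, and $\beta_2=e^{-2a}$. The stated formula follows from (8) and $\beta_2+\beta_2^{-1}+2=4\cosh^2a$. ∎

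REMARK. The extremal domain in (iii) has $m=0.3592\ldots$, and its arc $E$ measures about $112.5^\circ$. For Koebe's domain, $m=1$, inequality (4) with $p=2$ first holds at $t=4/5$.

**The converse of Tricomi's theorem.** Let $T$ be a nonconstant meromorphic function in the plane. A rational $T$ is iterated on $\hat{\mathbf C}$, so its orbits may pass through $\infty$. For a transcendental $T$, an orbit which reaches $\infty$ terminates.

Let $\xi\in\mathbf C$ be an attracting fixed point. Its basin is the open set of points whose orbits converge to $\xi$, and its immediate basin $U$ is the component containing $\xi$. Clearly $T(U)\subset U$. The *radius of convergence* is

$$R=\sup\{r: D(\xi,r)\subset U\}.$$

For $k\ge1$, the *radius of quasi-nonexpansivity* of the $k$th iterate is

$$q_k=\sup\{r:\ T^kz\text{ is defined and }|T^kz-\xi|<|z-\xi|\text{ for }0<|z-\xi|<r\}.$$

Tricomi's theorem, in the form [6, Theorem 1], says that $q_k\le R$.

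THEOREM 1. *Let $T$ be as above, and suppose that $Tz-\xi=O(|z-\xi|^p)$ as $z\to\xi$ for an integer $p\ge2$. Then $R<\infty$, and for every $k\ge1$:*

(a) $\alpha_{p^k}R\le q_k\le R$;

(b) *$\beta_{p^k}R\le q_k\le R$ if $U$ is a simply connected subdomain of $\mathbf C$.*

*For $k=1$ and every $p$, the constant in* (a) *is best possible among rational functions $T$, and the constant in* (b) *is best possible among polynomials $T$.*

PROOF. Let $\xi=0$, and let $d\ge p$ be the local degree of $T$ at $0$. Let $\chi$ be a Böttcher coordinate, so that $\chi\circ T=\chi^d$ and $|\chi|<1$ near $0$. For $z\in U$ the quantity $d^{-j}\log|\chi(T^jz)|$ is independent of $j$ once $j$ is large. It defines a negative nonconstant subharmonic function on $U$. Hence $U$ has a Green function $g$, and in particular $R<\infty$. After a dilation we may suppose that $R=1$. Then $U$ contains $\Delta$ and omits a point of the unit circle.

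Put $n=p^k$. The function $g\circ T^k$ is positive and superharmonic in $U$, and it is at least $-n\log|z|+O(1)$ near $0$. The minimal property of the Green function gives Lindelöf's inequality $g(T^kz)\ge n\,g(z)$.

Suppose that $0<|z|=t<1$ and $|T^kz|\ge t$. By the maximum principle, the values of $g$ outside $D(0,t)$ do not exceed its maximum on the circle of radius $t$. Therefore

$$(9)\qquad n\min_{|\zeta|=t}g(\zeta)\le n\,g(z)\le g(T^kz)\le\max_{|\zeta|=t}g(\zeta).$$

The function $g(\zeta)+\log|\zeta|$ is nonnegative and harmonic in $\Delta$, with value $\log\varrho$ at $0$. If $\varrho=1$ it vanishes identically, contrary to (9). Thus $\varrho>1$, and Lemma 1 turns (9) into $g_\Omega(t)\ge n\,g_\Omega(-t)$. It follows that $t\ge\alpha_n$, and that $t\ge\beta_n$ in case (b). This proves the inequalities.

To prove sharpness, let $\Omega$, in $\mathcal A$ or in $\mathcal B$, and $t$ satisfy (4). Define $T_0:\Omega\to\Omega$ by

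$$T_0(\varphi(w))=\varphi((-w)^p).$$

Write $-t=\varphi(-x)$ and $t=\varphi(x')$. Then (4) means that $x^p\ge x'$. Hence $T_0(-t)=\varphi(x^p)$ is real or infinite and does not lie in $(-t,t)$. The function $T_0(z)/z$ is nonconstant, and so it is an open mapping. Consequently there are points $z_1$ arbitrarily near $-t$ with $|T_0z_1|>|z_1|$.

Let $T_j$ be rational functions which fix $0$ and converge to $T_0$ locally uniformly in $\Omega$, in the spherical metric. For large $j$ we have $q_1(T_j)\le|z_1|$. For fixed $s<1$ and large $j$, the function $T_j$ maps $\varphi(D(0,s))$ into a compact subset of itself. By the Schwarz lemma this domain lies in the basin of $0$. These domains exhaust $\Omega\supset\Delta$, so $\liminf R(T_j)\ge1$. Letting $z_1\to-t$, we obtain

$$(10)\qquad \limsup_{j\to\infty}\ q_1(T_j)/R(T_j)\le t .$$

It remains to choose $T_j$. Put $M(z)=z/(1+z)$ if $\Omega\in\mathcal A$, and $M(z)=z$ if $\Omega\in\mathcal B$. Then $M(\Omega)$ is a simply connected subdomain of $\mathbf C$, in which $\zeta^{-p}M(T_0(M^{-1}\zeta))$ is holomorphic. By Runge's theorem this function is a locally uniform limit of polynomials $Q_j$. Define $T_j$ by

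$$M(T_jz)=M(z)^p\,Q_j(M(z)).$$

These are rational functions with $T_jz=O(|z|^p)$, and they converge to $T_0$. For $\Omega\in\mathcal B$ they are polynomials, whose immediate basins at $0$ are simply connected subdomains of $\mathbf C$ by the maximum principle. Taking the infimum over $t$ in (10) completes the proof. ∎

REMARK. Theorem 1(a) uses only the order of the method. For instance, it gives $q_1\ge\alpha_3R$, with $\alpha_3\approx0.71$, for the methods of Halley and Chebyshev at a simple zero of a meromorphic function, whenever the iteration function is nonconstant. If orbits through $\infty$ are counted as failures, $R$ can only decrease and the lower bounds remain true. The sharpness of $\alpha_p$ refers to iteration on the sphere.

**The Newton method.** Let $f$ be meromorphic in the plane and not a polynomial of degree one, and let $\xi$ be a simple zero of $f$. The Newton mapping $Nz=z-f(z)/f'(z)$ is then nonconstant, and $Nz-\xi=O(|z-\xi|^2)$. From now on $R$ and $q_k$ refer to $N$.

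THEOREM 2. *Let $k\ge1$.*

(a) *We have $\alpha_{2^k}R\le q_k\le R$. The constant $\alpha_{2^k}$ is best possible, even for rational functions $f$.*

(b) *If $f$ is entire, then $\beta_{2^k}R\le q_k\le R$. The constant $\beta_{2^k}$ is best possible, even for polynomials $f$.*

*In particular, the infimum of $q_1/R$ over all simple zeros of all complex polynomials of degree at least two is $\beta_2=0.59794\ldots$.*

PROOF. The immediate basin of a zero of a nonlinear entire function is a simply connected subdomain of $\mathbf C$. This is due to F. Przytycki [11] for polynomials and to S. Mayer and D. Schleicher [8, Theorem 2.7] in general; see also [2]. The inequalities therefore follow from Theorem 1.

For sharpness, let $\Omega$ and $t$ satisfy (4) with $p=2^k$, and define $N_0:\Omega\to\Omega$ by $N_0(\varphi(w))=\varphi(w^2)$. Then $N_0^k$ is the mapping $T_0$ of the preceding proof. The only fixed point of $N_0$ in $\Omega$ is $0$. We claim that the differential

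$$\omega=\Big(\frac1{z-N_0z}-\frac1z\Big)dz=\frac{N_0z}{z(z-N_0z)}\,dz$$

is holomorphic in $\Omega$. It is regular at $0$ because $N_0z=O(|z|^2)$, and it is plainly regular at the finite poles of $N_0$. If $\infty\in\Omega$, then $N_0(\infty)$ is finite, so the coefficient of $dz$ is $O(|z|^{-2})$ there. This proves the claim.

Since $\Omega$ is simply connected, $h(z)=\exp\int_0^z\omega$ is holomorphic and has no zeros in $\Omega$. By construction, the Newton mapping of $zh(z)$ is $N_0$.

With $M$ as before, Runge's theorem gives polynomials $Q_j$ such that $h_j=Q_j\circ M\to h$ locally uniformly in $\Omega$. The functions $f_j(z)=zh_j(z)$ are rational, and they are polynomials if $\Omega\in\mathcal B$. For large $j$ they are nonlinear and have a simple zero at $0$. Their Newton mappings are

$$N_jz=\frac{z^2h_j'(z)}{h_j(z)+zh_j'(z)} .$$

The numerator and denominator are holomorphic in $\Omega$, including at $\infty$ if it belongs to $\Omega$. They converge to $z^2h'$ and $h+zh'$, which have no common zero because $h$ does not vanish. Thus $N_j\to N_0$ locally uniformly in the spherical metric. Since $N_0(\Omega)\subset\Omega$, it follows that $N_j^k\to T_0$ in the same sense. The mappings $N_j$ and $N_j^k$ have the same basin at $0$, and (10) applied to $T_j=N_j^k$ proves the theorem. ∎

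Put $P(z)=(z-\xi)f'(z)/f(z)$. Then $Nz-\xi=(z-\xi)(1-1/P(z))$, so $|Nz-\xi|<|z-\xi|$ holds exactly when $\operatorname{Re}P(z)>1/2$. Theorem 2 thus estimates the distance from $\xi$ to the boundary of its basin, on both sides, by an elementary quantity.

COROLLARY 1. *Let $\xi$ be a simple zero of a nonlinear entire function, and let $q$ be the radius of the largest open disc about $\xi$ in which $P$ is finite and $\operatorname{Re}P>1/2$. Then $q\le R<1.6725\,q$.*

From Theorem 2 and Lemma 2(i) we see that testing $k$ steps determines $R$ to about $k$ binary places, uniformly in the equation.

COROLLARY 2. *At a simple zero of a nonlinear meromorphic function,*

$$q_k\le R<\frac{2^k+1}{2^k-1}\,q_k,\qquad k=1,2,\ldots .$$

For the equation $z^3-z=0$ of [6], with $\xi=0$, we have $Nz=2z^3/(3z^2-1)$. Hence $|Nz|<|z|$ for $0<|z|<1/\sqrt5$, while $N$ exchanges the points $\pm1/\sqrt5$. Thus $q_1=R=1/\sqrt5$, and Tricomi's condition loses nothing. The cycle also shows that the convergence bounds $1/\sqrt2$ and $\sqrt{3/7}$ given in [6] for this equation are too large. For $z^2+z=0$ and $\xi=0$ one finds $q_1=1/3$ and $R=1/2$, so the ratio is already $2/3$ for a quadratic.

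REMARK. The restriction to one complex variable cannot be dropped. For $f(x)=e^x-1$ the Newton method converges to $0$ from every real point, although $N(-2)=e^2-3>2$. For $F(z_1,z_2)=(z_1,\ z_2+z_1^2)$ on $\mathbf C^2$, the Newton mapping is $(z_1,z_2)\mapsto(0,z_1^2)$. It reaches the solution from every point in two steps, but in the maximum norm it is quasi-nonexpansive only up to radius $1$.

On the real line a converse does hold for polynomials whose zeros are all real, with a different constant.

THEOREM 3. *Let $\xi$ be a simple zero of a polynomial of degree at least two with only real zeros. Define $q_1$ and $R$ using real initial points only. Then $q_1\ge R/2$, and $1/2$ is best possible.*

PROOF. Let $\xi=0$ and let $\xi_j$ be the other zeros. The function $P(x)=1+\sum_j x/(x-\xi_j)$ is concave on the largest open interval about $0$ which contains no $\xi_j$. It tends to $-\infty$ at each finite endpoint of that interval. So the interval contains a point $x_1$ with $|x_1|=q_1$ and $P(x_1)=1/2$. Since $P(0)=1$, concavity gives a zero of $P$ between $x_1$ and $2x_1$, possibly equal to $2x_1$. This is a pole of $N$, and hence $R\le2q_1$.

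For $f(x)=x(1+x/d)^d$ we have $P(x)=1+x/(1+x/d)$, so $q_1=d/(2d+1)$. The point $-d/(d+1)$ is a pole of $N$. Every nonzero $x>-d/(d+1)$ has $Nx>0$, and $Nx<x$ for $x>0$. Therefore $R=d/(d+1)$, and $q_1/R\to1/2$ as $d\to\infty$. ∎

**The gradient method.** Regard $f(z)=0$ as a system of two real equations. The gradient mapping considered in [6] is then $G_\lambda z=z-\lambda f(z)\overline{f'(z)}$. Its limit for small steps is the flow

$$(11)\qquad \dot z=-f(z)\overline{f'(z)} .$$

Here a converse follows directly from a classical theorem of Grunsky [4, Chapter 3]: if $f$ is holomorphic and univalent in $D(\xi,\rho)$ and $f(\xi)=0$, then $\operatorname{Re}P>0$ in $D(\xi,\rho\tanh(\pi/4))$. We do not claim that the resulting constant $\tanh(\pi/4)=0.6557\ldots$ is best possible for the flow.

THEOREM 4. *Let $\xi$ be a simple zero of an entire function $f$, and suppose that every solution of* (11) *starting in $D(\xi,\rho)$ tends to $\xi$. If $r<\rho\tanh(\pi/4)$, then $G_\lambda$ is quasi-nonexpansive in $|z-\xi|\le r$ for all sufficiently small $\lambda>0$.*

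PROOF. The zeros of $f$ and of $f'$ are stationary points of (11). Hence they do not lie on a trajectory starting at $z_0\in D(\xi,\rho)\setminus\{\xi\}$. Along such a trajectory the derivative of $f$ with respect to time is $-|f'|^2f$, so the value of $f$ moves radially to $0$. The trajectory, traversed backwards from $\xi$, is therefore a lift under $f$ of the segment $[0,f(z_0)]$, and $f$ is locally injective along it. Such a lift is unique, so $f(z_0)$ determines $z_0$.

Thus $f$ is univalent in $D(\xi,\rho)$. By Grunsky's theorem, $\operatorname{Re}P$ has a positive minimum on $|z-\xi|\le r$. The assertion now follows from the identity

$$|G_\lambda z-\xi|^2=|z-\xi|^2-\lambda|f(z)|^2\big(2\operatorname{Re}P(z)-\lambda|f'(z)|^2\big).\qquad ∎$$
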